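\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hbbX}{\widehat{\mathbb{X}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
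\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\spn}{span}

\title[The optimal degree for non-geometric signatures]{The optimal degree for universal approximation with signatures of non-geometric rough paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We prove that the polynomials of degree at most $m$ in the time-extended signature are dense in the continuous functionals on every compact set of $p$-rough paths, geometric or not, if and only if $p \le m+1$. No bracket terms are added to the path, and $p \ge 1$ is arbitrary. In particular, quadratic functionals of the It{\^o} signature of time and path are universal. This strengthens the theorem of Ceylan, Kwossek and Pr{\"o}mel, which treats $p \in (2,3)$ and uses linear functionals of the signature of the path extended by time and all its brackets. We also show that their theorem fails as soon as one bracket is left out. The lower bound on the degree comes from a multiscale construction of signed measures on bounded sets of H{\"o}lder paths.
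\end{abstract}

\maketitle

\noindent \textbf{Key words:} signature; universal approximation; non-geometric rough path; rough path bracket; It{\^o} integration; signed measures on path space.

\noindent \textbf{MSC 2020 Classification:} Primary: 60L10; Secondary: 41A65; 60L20; 60H05.

\section{Introduction}

Payoffs, trading rules and many other quantities of interest depend on a whole trajectory. To learn such a quantity from data by regression, one needs a family of features that is easy to compute and whose span approximates every continuous functional. The \emph{signature}, the sequence of iterated integrals studied by Chen~\cite{Che57} and Lyons~\cite{Lyo98}, has become a standard choice; see \cite{LLN13,LNPA20} for applications in statistics and finance.

For a weakly geometric rough path, the product of two signature coordinates is a linear combination of signature coordinates. If time is one of the components of the path, the Stone--Weierstrass theorem therefore shows that linear functionals of the signature are dense in the continuous functions on any compact set, see e.g.~\cite{CPSF25}. This covers Stratonovich integration. It does not cover It{\^o} integration, where the product rule produces quadratic variation terms, or the general rough paths of~\cite{Lyo98}, for which no product rule is assumed.

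Two remedies are known for such non-geometric rough paths. The first is to give up linearity. Benth, Harang and Straum \cite[Theorem~3.3]{BHS24} show for every $p \ge 1$ that polynomials in the time-extended signature of a $p$-rough path are universal. The degree of the polynomial depends on the functional and on the accuracy, and no bound on it is given. The second remedy is to enlarge the path. Ceylan, Kwossek and Pr{\"o}mel \cite[Theorem~2.8]{CKP26} show for $p \in (2,3)$ that linear functionals are universal once the $d$-dimensional path is extended by time and by all $d(d+1)/2$ entries of its bracket. Their extension uses Young integrals between the path and its bracket, which are not available for $p \ge 3$. In related work, Ali and Feng~\cite{AF25} use the branched signature and the path extension of~\cite{HK15}, and Guo, Wang and Zhang~\cite{GWZ26} use the It{\^o} signature of a volatility-normalized path. For approximation in mean by geometric signatures we refer to~\cite{CFL26}.

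In this paper we determine how much nonlinearity is needed when the path is extended by time only. Our main result, Theorem~\ref{thm: main}, says that for all $p \ge 1$ and $d,m \in \N$,
\begin{equation*}
  \begin{gathered}
  \text{polynomials of degree at most $m$ in the time-extended signature}\\
  \text{are universal on all compact sets of $p$-rough paths}
  \end{gathered}
  \quad \Longleftrightarrow \quad p \le m+1 .
\end{equation*}
The optimal degree is thus $\max\{1,\lceil p \rceil -1\}$, whatever the functional, the accuracy and the dimension. For $p \in (2,3)$ it equals two. Every quadratic functional of the time-extended signature is one of the linear functionals used in~\cite{CKP26}, so we obtain their conclusion from a subspace of their features. For $p = 2$ linear functionals suffice, even though the bracket need not vanish.

In Section~\ref{sec: signature} we prove the approximation statement. The polynomials of degree at most $m$ do not form an algebra. However, the time component allows us to multiply functionals of disjoint time intervals without raising the degree, and on a short interval only monomials of degree at most $\lfloor p \rfloor$ matter. The latter is the estimate behind Lyons' extension theorem, applied to tensor powers of the rough path. At the endpoint $p = m+1$ we save one more degree by a partition of unity.

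In Section~\ref{sec: optimality} we prove that the degree cannot be lowered. Polynomials of degree $m$ solve an equation of order $m+1$ on path space, which is the backward heat equation if $m=1$. To pass to uniform limits we need a finite measure with bounded support against which this equation can be integrated by parts. The signed measures that Krylov~\cite{Kry60} and Hochberg~\cite{Hoc78} associate with higher-order heat equations have infinite total variation and cannot be used. We build a suitable measure by a recursion along the dyadic intervals.

In Section~\ref{sec: brackets} we return to linear functionals and $p \in (2,3)$. Theorem~\ref{thm: brackets} shows that an extension by a linear image of the bracket gives universality only if the linear map is injective. Hence none of the additional components in~\cite{CKP26} can be saved.

\medskip
\noindent \textbf{Organization of the paper:} Section~\ref{sec: signature} contains the setting, the main theorem and the proof of its positive part. Its negative part is proved in Section~\ref{sec: optimality}. Section~\ref{sec: brackets} deals with partial bracket extensions, and Section~\ref{sec: semimartingales} with It{\^o} signatures. Appendix~\ref{appendix} proves a finite-dimensional lemma.

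\section{The time-extended signature of rough paths}\label{sec: signature}

We begin with notation and some standard facts, for which we refer to \cite{LCL07,LQ02}.

\subsection{Algebraic setting}

Let $T(\R^d)$, $T((\R^d))$ and $T^N(\R^d)$ be the tensor algebra, the algebra of formal tensor series and its truncation at level $N$. The unit is denoted by $\one$. For a word $w = i_1 \cdots i_k$ of length $|w|=k$, we write $\langle w, \mathbf{a} \rangle$ for the coefficient of $e_{i_1} \otimes \dots \otimes e_{i_k}$ in $\mathbf{a}$, and we extend this linearly to $\langle \ell, \mathbf{a}\rangle$ for $\ell \in T(\R^d)$. Euclidean norms are denoted by $|\cdot|$. The sum $|\cdot|_1$ of the absolute values of the coefficients is a submultiplicative norm on $T^N(\R^d)$.

The monomial $\mathbf{a} \mapsto \langle w_1,\mathbf{a}\rangle \cdots \langle w_r,\mathbf{a}\rangle$, with non-empty words $w_i$, has \emph{degree} $r$ and \emph{weight} $|w_1|+\dots+|w_r|$. The degree never exceeds the weight, and they are equal only if all words are single letters.

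\begin{lemma}\label{lem: products}
  Let $a_1,\dots,a_n,b_1,\dots,b_n$ be elements of a normed algebra and let $M \ge 1$. If $\|a_i \cdots a_j\| \le M$ for all $i \le j$ and $\sum_i \|a_i-b_i\| \le \delta$, then
  \begin{equation*}
    \|a_1 \cdots a_n - b_1 \cdots b_n\| \le M(e^{M\delta}-1).
  \end{equation*}
\end{lemma}

\begin{proof}
  Write $b_i = a_i + (b_i-a_i)$ and expand. The terms with exactly $k \ge 1$ differences contribute at most $M^{k+1}\delta^k/k!$.
\end{proof}

\subsection{Essentials on rough paths}

Fix $T>0$ and $p \ge 1$, and put $N := \lfloor p \rfloor$ and $\Delta_T := \{(s,t): 0 \le s \le t \le T\}$. A \emph{$p$-rough path} is a continuous map $\bX = (1,\X^{(1)},\dots,\X^{(N)}) \colon \Delta_T \to T^N(\R^d)$ which satisfies Chen's relation $\bX_{s,u} \otimes \bX_{u,t} = \bX_{s,t}$ and for which the quantities
\begin{equation*}
  \|\X^{(k)}\|_{p/k,[s,t]} := \sup_{\cP} \Big( \sum_{[u,v] \in \cP} |\X^{(k)}_{u,v}|^{p/k} \Big)^{k/p}, \qquad k=1,\dots,N,
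\end{equation*}
are finite. Here $\cP$ runs over the partitions of $[s,t]$, and we omit the interval if it is $[0,T]$. We write $X_{s,t} := \X^{(1)}_{s,t}$. The space $\cC^p = \cC^p([0,T];\R^d)$ of all $p$-rough paths carries the metric $\sum_{k} \|\X^{(k)} - \mathbb{Y}^{(k)}\|_{p/k}$.

The function $\omega_{\bX}(s,t) := \sum_{k=1}^N \|\X^{(k)}\|_{p/k,[s,t]}^{p/k}$ is a control, that is, it is continuous, superadditive and zero on the diagonal \cite[Section~3.3]{LQ02}. Let $K \subset \cC^p$ be compact. Covering $K$ by finitely many small balls shows that $\omega_{\bX}(0,T)$ is bounded on $K$, and that $\omega_{\bX}(s,t) \to 0$ uniformly on $K$ as $t-s \to 0$. Consequently,
\begin{equation}\label{eq: small sums}
  \lim_{|\cP| \to 0}\, \sup_{\bX \in K} \sum_{[u,v] \in \cP} \omega_{\bX}(u,v)^{(N+1)/p} = 0,
\end{equation}
where $|\cP|$ is the mesh of a partition $\cP$ of any subinterval of $[0,T]$.

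By Lyons' extension theorem \cite[Theorem~3.7]{LCL07}, $\bX$ extends to a continuous map $\X \colon \Delta_T \to T((\R^d))$ which satisfies Chen's relation and $|\X^{(k)}_{s,t}| \le C_{k,p}\, \omega_{\bX}(s,t)^{k/p}$ for all $k$. It is the only multiplicative extension that obeys such bounds for some control, and it is called the \emph{signature} of $\bX$. By Lemma~\ref{lem: products} and~\eqref{eq: small sums}, $\langle w,\X_{s,t}\rangle$ is the limit of $\langle w, \bigotimes_{[u,v] \in \cP} \bX_{u,v}\rangle$ along the equidistant partitions of $[s,t]$, uniformly on $K \times \Delta_T$, where the product is taken in $T((\R^d))$. Hence $(\bX,s,t) \mapsto \langle w,\X_{s,t}\rangle$ is continuous on $K \times \Delta_T$.

\subsection{Definition and properties of the time-extended signature}

We use the letter $0$ for time. Every word over $\{0,\dots,d\}$ can be written uniquely as $w_0 0 w_1 0 \cdots 0 w_n$, with possibly empty words $w_j$ over $\{1,\dots,d\}$.

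\begin{definition}
  The \emph{time-extended signature} $\hbbX \colon \Delta_T \to T((\R^{1+d}))$ of $\bX \in \cC^p$ is given by
  \begin{equation}\label{eq: time extension}
    \langle w_0 0 w_1 \cdots 0 w_n, \hbbX_{s,t} \rangle := \int_{s<t_1<\dots<t_n<t}\, \prod_{j=0}^n \langle w_j, \X_{t_j,t_{j+1}} \rangle \dd t_1 \cdots \dd t_n,
  \end{equation}
  where $t_0 := s$ and $t_{n+1} := t$. We write $\hbbX_T := \hbbX_{0,T}$.
\end{definition}

This is the usual object. Indeed, splitting the domain of integration at an intermediate time shows that $\hbbX$ satisfies Chen's relation, and its $k$th level is bounded by a multiple of $(t-s+\omega_{\bX}(s,t))^{k/p}$. So $\hbbX$ is the signature of a $p$-rough path above $t \mapsto (t,X_{0,t})$, whose mixed terms of second order are the Riemann--Stieltjes integrals.

For $m \in \N$, the \emph{polynomials of degree at most $m$ in the time-extended signature} form the space
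\begin{equation*}
  \cA_m := \spn \big\{ \bX \mapsto \langle \ell_1,\hbbX_T\rangle \cdots \langle \ell_m,\hbbX_T\rangle : \ell_1,\dots,\ell_m \in T(\R^{1+d}) \big\}.
\end{equation*}
It contains the constants. By polarization, it is also spanned by the powers $\langle \ell,\hbbX_T\rangle^m$.

For a partition $\cP$ of $[0,T]$, let $\cD_m(\cP)$ be the span of the functionals
\begin{equation}\label{eq: local products}
  \bX \mapsto \prod_{[u,v] \in \cP} P_{u,v}(\X_{u,v}),
\end{equation}
where each $P_{u,v}$ is a monomial of degree at most $m$ on $T((\R^d))$. By Chen's relation these spaces increase under refinement of $\cP$, so their union $\cD_m$ is a vector space. We denote by $\cP_J$ the partition into $2^J$ intervals of equal length.

The next proposition refines the point separation argument in \cite{CPSF25,CKP26}, in which signature coordinates are tested against polynomials in time.

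\begin{proposition}\label{prop: localization}
  For every compact $K \subset \cC^p$ and $m \in \N$, the spaces $\cA_m$, $\cD_m$ and $\bigcup_J \cD_m(\cP_J)$ have the same closure in $C(K)$.
\end{proposition}

\begin{proof}
  The last two have the same closure because signature coordinates are uniformly continuous on $K \times \Delta_T$. The spaces $\cA_m$ and $\cD_m$ are spanned by the products of $m$ elements of $\cA_1$ and $\cD_1$, respectively. It therefore suffices to compare $\cA_1$ and $\cD_1$.

  Let $F(\bX,t_1,\dots,t_n)$ be the integrand in~\eqref{eq: time extension} for $(s,t) = (0,T)$. It is uniformly continuous, and for fixed times it belongs to $\cD_1$. Riemann sums show that $\cA_1 \subset \overline{\cD_1}$. Conversely, integrating Chen's relation over $k$ intermediate times gives
  \begin{equation*}
    \frac{(t-s)^k}{k!} \langle w,\X_{s,t}\rangle = \sum_{w = v_0 \cdots v_k} \langle v_0 0 v_1 \cdots 0 v_k, \hbbX_{s,t}\rangle .
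  \end{equation*}
  Applying this to each factor of $F$, we find that $\int \phi F \dd t_1 \cdots \dd t_n \in \cA_1$ if $\phi = \prod_j (t_{j+1}-t_j)^{k_j}$, and hence if $\phi$ is any polynomial in $t_1,\dots,t_n$. By the Weierstrass theorem, this integral lies in $\overline{\cA_1}$ for every continuous $\phi$. Letting $\phi$ approach a Dirac mass gives $F(\cdot,t_1,\dots,t_n) \in \overline{\cA_1}$. These functionals span $\cD_1$.
\end{proof}

Let $\cW$ be the span of the functionals~\eqref{eq: local products}, for arbitrary $\cP$, in which every $P_{u,v}$ has \emph{weight} at most $N$.

\begin{proposition}\label{prop: weight}
  For every compact $K \subset \cC^p$, the space $\cW$ is dense in $C(K)$.
\end{proposition}

\begin{proof}
  The functionals
  \begin{equation}\label{eq: monomials}
    f(\bX) = \prod_{i=1}^r \langle w_i, \bX_{0,\tau_i}\rangle, \qquad r \in \N,\quad |w_i| \le N,\quad \tau_i \in [0,T],
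  \end{equation}
  span a unital algebra which separates points. By the Stone--Weierstrass theorem it suffices to approximate one such $f$.

  Consider the tensor product of $r$ copies of the algebra $T^N(\R^d)$, written with $\boxtimes$ and with factorwise multiplication. Its coordinates are indexed by $r$-tuples of words, and the norm $|\cdot|_1$ is again submultiplicative. Put
  \begin{equation*}
    A_{s,t} := \bX_{s \wedge \tau_1, t \wedge \tau_1} \boxtimes \dots \boxtimes \bX_{s \wedge \tau_r, t \wedge \tau_r}.
  \end{equation*}
  Then $A_{s,u}A_{u,t} = A_{s,t}$, the map $A$ is bounded on $K \times \Delta_T$, and $f$ is a coordinate of $A_{0,T}$.

  Let $\cP$ contain $\tau_1,\dots,\tau_r$. For $[u,v] \in \cP$, each factor of $A_{u,v}$ is either $\bX_{u,v}$ or $\one$. Obtain $B_{u,v}$ from $A_{u,v}$ by deleting the coordinates whose words have total length greater than $N$. Then every coordinate of $B_{u,v}$ is zero or a monomial in $\bX_{u,v}$ of weight at most $N$, and
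  \begin{equation}\label{eq: A minus B}
    |A_{u,v} - B_{u,v}|_1 \le C\, \omega_{\bX}(u,v)^{(N+1)/p}, \qquad \bX \in K.
  \end{equation}
  By Lemma~\ref{lem: products} and~\eqref{eq: small sums}, the time-ordered product $\prod_{\cP} B_{u,v}$ converges to $A_{0,T}$ uniformly on $K$ as $|\cP| \to 0$. It is linear in each factor, so its coordinates belong to $\cW$.
\end{proof}

\subsection{Universal approximation with polynomials of bounded degree}

We can now state the main result.

\begin{theorem}\label{thm: main}
  Let $p \ge 1$ and $d,m \in \N$.
  \begin{enumerate}
    \item[(i)] Suppose that $p \le m+1$. Let $K \subset \cC^p([0,T];\R^d)$ be compact and $f \colon K \to \R$ continuous. For every $\epsilon>0$ there are finitely many $a_j \in \R$ and $\ell_j \in T(\R^{1+d})$ such that
    \begin{equation*}
      \sup_{\bX \in K} \Big| f(\bX) - \sum_j a_j \langle \ell_j, \hbbX_T\rangle^m \Big| < \epsilon .
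    \end{equation*}
    \item[(ii)] Suppose that $p > m+1$. Then there is a compact set $K \subset \cC^p([0,T];\R^d)$ on which $\bX \mapsto (X^1_{0,T})^{m+1}$ is not a uniform limit of elements of $\cA_m$.
  \end{enumerate}
\end{theorem}

Part~(ii) is proved in Section~\ref{sec: optimality}.

\begin{proof}[Proof of Theorem~\ref{thm: main}~(i)]
  By Proposition~\ref{prop: localization} we have to show that $\cD_m$ is dense in $C(K)$. If $p<m+1$, then $N \le m$, so $\cW \subset \cD_m$ and Proposition~\ref{prop: weight} applies.

  Let now $p = N = m+1$. It suffices to approximate a functional $f$ as in~\eqref{eq: monomials}, and we keep the notation $A$, $B$, $\cP$ from the proof of Proposition~\ref{prop: weight}. Fix $\epsilon \in (0,1)$. Below, $C$ does not depend on $\epsilon$, $\cP$ or $\bX \in K$, and $o(1)$ tends to zero uniformly on $K$ as $|\cP| \to 0$ with $\epsilon$ fixed. We write $\|X\|_{\cP} := (\sum_{\cP} |X_{u,v}|^N)^{1/N} \le \|X\|_N$.

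  \emph{Step 1: Freezing the terms of degree $N$.} The first levels of the elements of $K$ form a compact set for $\|\cdot\|_N$. Let $D \ge 1$ bound its diameter, and let $Y^1,\dots,Y^n$ be an $\epsilon$-net in it. A monomial of weight at most $N$ has degree at most $m$, unless it is a product of $N$ coordinates of the first level. Hence
  \begin{equation*}
    B_{u,v} = B'_{u,v} + H_{u,v}(X_{u,v}),
  \end{equation*}
  where the coordinates of $B'_{u,v}$ have degree at most $m$, and those of $H_{u,v}$ are zero or monomials of degree $N$ on $\R^d$. In particular, $|H_{u,v}(x)-H_{u,v}(y)|_1 \le C(|x|+|y|)^{N-1}|x-y|$. Put
  \begin{equation*}
    B^i_{u,v} := B'_{u,v} + H_{u,v}(Y^i_{u,v}), \qquad F^i := \prod_{[u,v] \in \cP} B^i_{u,v}.
  \end{equation*}
  By \eqref{eq: A minus B} and H{\"o}lder's inequality, $\sum_{\cP} |A_{u,v}-B^i_{u,v}|_1 \le C\|X-Y^i\|_{\cP} + o(1)$, and this sum is bounded by $C$. Lemma~\ref{lem: products} shows that all products of consecutive $B^i_{u,v}$ are bounded by $C$, and that
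  \begin{equation}\label{eq: frozen}
    |A_{0,T} - F^i|_1 \le C \|X-Y^i\|_{\cP} + o(1).
  \end{equation}

  \emph{Step 2: A partition of unity.} For $i,j \le n$ let $Z^{ij} := Y^j-Y^i$ and
  \begin{equation*}
    \phi^{ij}_{u,v} := |Z^{ij}_{u,v}|^{N-2}\, Z^{ij}_{u,v} \cdot (X_{u,v}-Y^i_{u,v}), \qquad \Phi^{ij} := \sum_{[u,v] \in \cP} \phi^{ij}_{u,v}.
  \end{equation*}
  Each $\phi^{ij}_{u,v}$ is affine in $X_{u,v}$, and H{\"o}lder's inequality gives
  \begin{equation}\label{eq: phi}
    \sum_{\cP} |\phi^{ij}_{u,v}| \le D^{N-1}\|X-Y^i\|_{\cP} \le D^N .
  \end{equation}
  With $\eta := D^{N-1}\epsilon$, define continuous functions on $\R^{n \times n}$, which do not depend on $\cP$, by
  \begin{equation*}
    g_i(z) := \big(2\eta - \max_j |z^{ij}|\big)^+, \qquad \chi_i := \frac{g_i}{\max\{\eta,\, g_1+\dots+g_n\}} .
  \end{equation*}
  Given $\bX \in K$, choose $j$ with $\|X-Y^j\|_N \le \epsilon$. Then $g_j(\Phi) \ge \eta$ by~\eqref{eq: phi}, so $\sum_i \chi_i(\Phi) = 1$. Writing $X-Y^i = Z^{ij} + (X-Y^j)$, we also see that $\Phi^{ij} \ge \|Z^{ij}\|_{\cP}^N - \eta$ for every $i$. Thus $\chi_i(\Phi)>0$ implies $\|X-Y^i\|_{\cP} \le \epsilon + (3\eta)^{1/N}$. Together with~\eqref{eq: frozen}, this yields
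  \begin{equation}\label{eq: glued}
    \Big| A_{0,T} - \sum_{i=1}^n \chi_i(\Phi) F^i \Big|_1 \le C\epsilon^{1/N} + o(1).
  \end{equation}
  By the Stone--Weierstrass theorem, each $\chi_i$ is within $\epsilon/n$ of a finite linear combination of exponentials $z \mapsto e^{\lambda \cdot z}$ on the cube $[-D^N,D^N]^{n \times n}$. We may replace $\chi_i$ in~\eqref{eq: glued} by this combination, which again does not depend on $\cP$.

  \emph{Step 3: Absorbing the exponentials.} Fix $\lambda$ and $i$, and put $a_{u,v} := \lambda \cdot \phi_{u,v}$. Then $e^{\lambda \cdot \Phi}F^i = \prod_{\cP} e^{a_{u,v}}B^i_{u,v}$, and products of consecutive factors are bounded uniformly in $\cP$ and $\bX$. Moreover,
  \begin{equation*}
    e^{a_{u,v}}B^i_{u,v} - (B^i_{u,v} + a_{u,v}\one) = (e^{a_{u,v}}-1-a_{u,v})B^i_{u,v} + a_{u,v}(B^i_{u,v}-\one).
  \end{equation*}
  The sum $\sum_{\cP}|a_{u,v}|$ is bounded by~\eqref{eq: phi}, while $\max_{\cP}|a_{u,v}|$ and $\max_{\cP}|B^i_{u,v}-\one|_1$ are $o(1)$. So the norms of these differences add up to $o(1)$, and Lemma~\ref{lem: products} gives
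  \begin{equation*}
    e^{\lambda \cdot \Phi}F^i = \prod_{[u,v] \in \cP} (B^i_{u,v} + a_{u,v}\one) + o(1).
  \end{equation*}
  The coordinates of the last product belong to $\cD_m(\cP)$. Letting $|\cP| \to 0$ in~\eqref{eq: glued}, we conclude that the distance of $f$ from $\cD_m$ is at most $C\epsilon^{1/N}$. As $\epsilon$ was arbitrary, the proof is complete.
\end{proof}

\subsection{Discussion}

Let $p \in (2,3)$. The coordinates of $\hbbX_T$ are among those of the signature of the path extended by time and brackets. By the quasi-shuffle property \cite[Proposition~2.6]{CKP26}, every element of $\cA_2$ is therefore a linear functional of the latter signature. So Theorem~\ref{thm: main}~(i) with $m=2$ contains \cite[Theorem~2.8]{CKP26}. For every $p$, fitting an element of $\cA_m$ is still a linear regression, with products of $m$ signature coordinates as regressors. As in \cite{BHS24,CKP26}, we make no statement about the truncation level that a given accuracy requires.

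By duality, the theorem also tells us how many moments of the signature determine a law.

\begin{corollary}
  Compactly supported Borel probability measures on $\cC^p$ are determined by the joint moments of order at most $m$ of the coordinates of $\hbbX_T$ if and only if $p \le m+1$.
\end{corollary}

\begin{proof}
  If $p \le m+1$, apply Theorem~\ref{thm: main}~(i) on the union of two supports. If $p>m+1$, part~(ii) and the Hahn--Banach and Riesz theorems give a non-zero signed measure on a compact set which annihilates $\cA_m$. Its positive and negative parts have the same mass, since $1 \in \cA_m$. After normalization they are distinct probability measures with the same moments up to order $m$.
\end{proof}

\section{Optimality of the degree}\label{sec: optimality}

In this section we prove Theorem~\ref{thm: main}~(ii). A linear change of time multiplies each coordinate of $\hbbX_T$ by a constant, so we take $T=1$. Since $p>m+1$, we can fix exponents with
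\begin{equation*}
  \frac1p < \alpha < \theta < \frac{1}{m+1}.
\end{equation*}

\subsection{Signed measures on H{\"o}lder paths}

For $\Lambda>0$ let
\begin{equation*}
  H_\Lambda := \big\{ x \colon [0,1] \to \R^m : x_0=0,\ |x^k_t - x^k_s| \le \Lambda |t-s|^{k\alpha} \text{ for all } s,t \text{ and } k=1,\dots,m \big\},
\end{equation*}
which is compact in the uniform topology. For $\beta \in \N_0^m$ put $\|\beta\| := \sum_k k\beta_k$, and let $\cB := \{\beta : 1 \le \|\beta\| \le m+1\}$. We write $\gamma<\beta$ if $\gamma \le \beta$ componentwise and $\gamma \ne \beta$. The Laplace transform of a signed measure $\nu$ on a bounded set of paths is
\begin{equation*}
  \widehat\nu(\xi) := \int \exp\Big( \int_0^1 \xi_t \cdot \mathrm{d} x_t \Big)\, \nu(\mathrm{d} x),
\end{equation*}
where $\xi \colon [0,1] \to \R^m$ is a step function.

\begin{proposition}\label{prop: measures}
  Let $R$ be a linear combination of the monomials $a \mapsto a^\beta$, $\beta \in \cB$, on $\R^m$. There are constants $\Lambda$ and $C$ with the following property. For every $J \in \N$ there are signed measures $\nu$ and $\eta$ on $H_\Lambda$ such that $\|\nu\|_{\TV} + \|\eta\|_{\TV} \le C$, $\widehat\nu(0)=1$, and
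  \begin{equation}\label{eq: integration by parts}
    \widehat\eta(\xi) = \widehat\nu(\xi) \int_0^1 R(\xi_t) \dd t
  \end{equation}
  for all $\xi$ that are constant on the intervals of $\cP_J$.
\end{proposition}

For a fixed $J$, any smooth compactly supported density for the increments would do. The point is that $\Lambda$ and $C$ do not depend on $J$. We choose the Faber--Schauder coefficients of the path from coarse to fine scales, as in the L{\'e}vy--Ciesielski construction of Brownian motion. Each dyadic interval $I$ receives from its parent a parameter $c \in \R^{\cB}$. It then chooses its own coefficient $y \in \R^m$ and the parameters $c/2+z^\pm$ of its two halves. We arrange that differentiation in $c_\beta$ multiplies the Laplace transform by the $\beta$th central moment of $\xi$ on $I$, up to an error that can be summed over all intervals.

We first describe a single step. With $\kappa := 2^{-\theta(m+1)} - \frac12 >0$ and $h \in (0,1]$, let
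\begin{align*}
  V_h &:= \{ c \in \R^{\cB} : |c_\beta| \le h^{\theta\|\beta\|} \text{ for all } \beta \},\\
  U_h &:= \{ \zeta = (y,z^-,z^+) \in \R^m \times \R^{\cB} \times \R^{\cB} : |y^k| \le h^{k\alpha},\ |z^\pm_\beta| \le \kappa h^{\theta\|\beta\|} \text{ for all } k, \beta \}.
\end{align*}
The choice of $\kappa$ ensures that
\begin{equation}\label{eq: boxes}
  c/2+z^\pm \in V_{h/2} \qquad \text{for all } c \in V_h,\ \zeta \in U_h .
\end{equation}
For $\beta \in \cB$ we define the differential operator
\begin{equation*}
  \cQ_\beta := \frac12 \sum_{\pm} \Big( (\pm\partial_y)^\beta + \sum_{0 \ne \gamma<\beta} \binom{\beta}{\gamma} (\pm\partial_y)^{\beta-\gamma}\, \partial_{z^\pm_\gamma} \Big),
\end{equation*}
and we denote its formal adjoint by $\cQ_\beta^*$. The following lemma is proved in Appendix~\ref{appendix}.

\begin{lemma}\label{lem: kernel}
  For every $h \in (0,1]$ there are smooth real functions $\rho_c$ of $\zeta$, supported in $U_h$ and depending polynomially on $c \in \R^{\cB}$, such that $\int \rho_c \dd\zeta = 1$ and, for all $c \in V_h$ and $\beta \in \cB$,
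  \begin{equation*}
    \|\rho_c\|_{L^1} \le 1+Ch^2, \qquad \|\partial_y^\beta \rho_c\|_{L^1} \le Ch^{-\alpha\|\beta\|}, \qquad \|(\partial_{c_\beta} - \cQ^*_\beta)\rho_c\|_{L^1} \le Ch^{2-\theta\|\beta\|}.
  \end{equation*}
  The constant $C$ depends only on $m$, $\alpha$ and $\theta$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop: measures}]
  Fix $J$. Throughout, $\xi$ is constant on the intervals of $\cP_J$, and constants do not depend on $J$.

  \emph{Step 1: Notation.} For a dyadic interval $I$ with left half $I^-$ and right half $I^+$, let $\bar\xi_I$ be the mean of $\xi$ on $I$ and put
  \begin{equation*}
    D_I := \tfrac12(\bar\xi_{I^+}-\bar\xi_{I^-}), \qquad M_I^\beta := \frac{1}{|I|}\int_I (\xi_t-\bar\xi_I)^\beta \dd t, \qquad \psi_I(t) := \frac{1}{|I|}\int_0^t (1_{I^+}-1_{I^-})(s) \dd s .
  \end{equation*}
  Then $\int \xi \cdot \mathrm{d}(y\psi_I) = y \cdot D_I$ for $y \in \R^m$. Since $\bar\xi_{I^\pm} = \bar\xi_I \pm D_I$, the binomial formula gives
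  \begin{equation}\label{eq: moment recursion}
    M_I^\beta = \frac12 \sum_\pm \sum_{0 \le \gamma \le \beta} \binom{\beta}{\gamma} (\pm D_I)^{\beta-\gamma} M_{I^\pm}^\gamma, \qquad \text{where } M^0_{I^\pm} = 1.
  \end{equation}
  Let $E_I$ be the set of paths $\sum_{I'} y_{I'}\psi_{I'}$, where $I'$ runs over the dyadic subintervals of $I$ with $|I'|>2^{-J}$, and $|y_{I'}^k| \le |I'|^{k\alpha}$ for all $k$.

  \emph{Step 2: The recursion.} For every dyadic $I$ with $|I| \ge 2^{-J}$ we construct signed measures $\nu_I^c$ and $\eta^c_{I,\beta}$, $\beta \in \cB$, on $E_I$, depending polynomially on $c \in \R^{\cB}$, such that
  \begin{equation}\label{eq: induction}
    \widehat\nu_I^{\,c}(0) = 1 \qquad \text{and} \qquad \partial_{c_\beta} \widehat\nu_I^{\,c}(\xi) = M_I^\beta\, \widehat\nu_I^{\,c}(\xi) + \widehat\eta_{I,\beta}^{\,c}(\xi).
  \end{equation}
  If $|I|=2^{-J}$, then $M_I^\beta = 0$ for $\beta \in \cB$, and we take $\nu_I^c := \delta_0$ and $\eta^c_{I,\beta} := 0$.

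  Let $h := |I|>2^{-J}$, and suppose that the measures for $I^\pm$ have been constructed. Using convolution with respect to the addition of paths, set
  \begin{equation*}
    G := \delta_{y\psi_I} * \nu_{I^-}^{c/2+z^-} * \nu_{I^+}^{c/2+z^+}.
  \end{equation*}
  Define $G_{\pm,\gamma}$ in the same way, with the factor $\nu_{I^\pm}$ replaced by $\eta_{I^\pm,\gamma}$. For $\zeta \in U_h$ these are measures on $E_I$. Their Laplace transforms depend on $y$ only through the factor $e^{y \cdot D_I}$, and they satisfy
  \begin{equation*}
    \partial_{z_\gamma^\pm} \widehat G = M^\gamma_{I^\pm} \widehat G + \widehat G_{\pm,\gamma}, \qquad \partial_{c_\beta}\widehat G = \frac12 \sum_\pm \partial_{z^\pm_\beta} \widehat G .
  \end{equation*}
  By~\eqref{eq: moment recursion} it follows that
  \begin{equation}\label{eq: G equation}
    (\partial_{c_\beta} + \cQ_\beta) \widehat G = M_I^\beta \widehat G + \frac12 \sum_\pm \sum_{0 \ne \gamma \le \beta} \binom{\beta}{\gamma} (\pm\partial_y)^{\beta-\gamma}\, \widehat G_{\pm,\gamma}.
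  \end{equation}
  With $\rho_c$ from Lemma~\ref{lem: kernel}, we define $\nu_I^c := \int \rho_c\, G \dd\zeta$ and
  \begin{equation}\label{eq: eta}
    \eta^c_{I,\beta} := \int \big[(\partial_{c_\beta}-\cQ_\beta^*)\rho_c\big]\, G \dd\zeta + \frac12 \sum_\pm \sum_{0 \ne \gamma \le \beta} \binom{\beta}{\gamma} \int \big[(\mp\partial_y)^{\beta-\gamma}\rho_c\big]\, G_{\pm,\gamma} \dd\zeta .
  \end{equation}
  These measures depend polynomially on $c$, and $\nu_I^c$ has mass one. Integration by parts gives
  \begin{equation*}
    \partial_{c_\beta} \widehat\nu_I^{\,c} = \int \big[(\partial_{c_\beta}-\cQ_\beta^*)\rho_c\big] \widehat G \dd\zeta + \int \rho_c\, (\partial_{c_\beta}+\cQ_\beta)\widehat G \dd\zeta .
  \end{equation*}
  Inserting~\eqref{eq: G equation} and integrating by parts in $y$, we obtain~\eqref{eq: induction}.

  \emph{Step 3: Bounds on the total variation.} For $h = 2^{-j}$, $0 \le j \le J$, let
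  \begin{equation*}
    a_j := \sup \|\nu_I^c\|_{\TV}, \qquad b_j := \sup h^{\theta\|\beta\|}\|\eta^c_{I,\beta}\|_{\TV},
  \end{equation*}
  where the suprema are over $|I|=h$, $c \in V_h$ and $\beta \in \cB$. Then $a_J=1$ and $b_J=0$. By~\eqref{eq: boxes} and Lemma~\ref{lem: kernel} we have $a_j \le (1+C4^{-j})a_{j+1}^2$, and therefore
  \begin{equation}\label{eq: a bound}
    \log a_j \le C\sum_{i \ge j} 2^{i-j}4^{-i} = 2C4^{-j}.
  \end{equation}
  We now multiply~\eqref{eq: eta} by $h^{\theta\|\beta\|}$ and estimate its terms. The first integral contributes at most $Ch^2a_{j+1}^2$. The two terms with $\gamma=\beta$ together contribute at most $2^{\theta\|\beta\|}(1+Ch^2)a_{j+1}b_{j+1}$, and $2^{\theta\|\beta\|} \le 2$. A term with $\gamma<\beta$ contributes at most
  \begin{equation*}
    C h^{\theta\|\beta\| - \alpha\|\beta-\gamma\| - \theta\|\gamma\|}\, a_{j+1}b_{j+1} \le Ch^{\theta-\alpha}a_{j+1}b_{j+1}.
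  \end{equation*}
  In view of~\eqref{eq: a bound}, we arrive at $b_j \le C4^{-j} + 2(1+C2^{-j(\theta-\alpha)})\,b_{j+1}$. Hence
  \begin{equation*}
    b_0 \le C \prod_{j \ge 0}\big(1+C2^{-j(\theta-\alpha)}\big) \sum_{j \ge 0} 2^j4^{-j}.
  \end{equation*}
  So $a_0$ and $b_0$ are bounded uniformly in $J$.

  \emph{Step 4: The interval $I=[0,1]$.} Fix a smooth probability density $g(y,c)$ supported in $[-1,1]^m \times V_1$, let $\iota(t) := t$, and put $R_\beta := \partial^\beta R/\beta!$. We define
  \begin{align*}
    \nu &:= \int g\; \delta_{y\iota} * \nu_I^c \dd y \dd c,\\
    \eta &:= \int \Big[ R(-\partial_y)g - \sum_{\beta \in \cB} R_\beta(-\partial_y)\partial_{c_\beta} g \Big]\, \delta_{y\iota} * \nu_I^c \dd y \dd c - \sum_{\beta \in \cB} \int \big[R_\beta(-\partial_y)g\big]\, \delta_{y\iota} * \eta^c_{I,\beta} \dd y \dd c .
  \end{align*}
  By Step~3 their total variations are bounded uniformly in $J$, and $\nu$ has mass one. The Laplace transform of $\delta_{y\iota}$ is $e^{y \cdot \bar\xi_I}$. Integration by parts and~\eqref{eq: induction} thus give
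  \begin{equation*}
    \widehat\eta(\xi) = \Big( R(\bar\xi_I) + \sum_{\beta \in \cB} R_\beta(\bar\xi_I) M_I^\beta \Big) \widehat\nu(\xi),
  \end{equation*}
  which is~\eqref{eq: integration by parts} by Taylor's formula.

  It remains to locate the supports, which is the classical estimate of~\cite{Cie60}. The functions $\psi_{I'}$ with $|I'|=2^{-j}$ vanish outside $I'$, take values in $[-\frac12,0]$ and have Lipschitz constant $2^j$. So every $x \in y\iota + E_I$ with $y \in [-1,1]^m$ satisfies
  \begin{equation*}
    |x^k_t-x^k_s| \le |t-s| + \sum_{j \ge 0} 2^{-jk\alpha} \min\{1,2^j|t-s|\} \le \Lambda|t-s|^{k\alpha},
  \end{equation*}
  where $\Lambda$ depends only on $m$ and $\alpha$, because $0<k\alpha<1$.
\end{proof}

\subsection{A compact set on which degree \texorpdfstring{$m$}{m} fails}

The counterexample uses only the first coordinate of $\R^d$, so that all tensors commute.

\begin{proof}[Proof of Theorem~\ref{thm: main}~(ii)]
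  Let $s_k(z) := z_1^k+\dots+z_m^k$ be the power sums in $m$ variables. By Newton's identities there is a polynomial $R$, with monomials $a^\beta$ of weight $\|\beta\|=m+1$, such that
  \begin{equation}\label{eq: Newton}
    s_{m+1} = R(s_1,\dots,s_m).
  \end{equation}
  Let $\Lambda$ and $C$ be given by Proposition~\ref{prop: measures} for this $R$. For $(x,\sigma) \in H_\Lambda \times [0,1]$ put
  \begin{equation}\label{eq: example}
    \X_{s,t} := \exp_\otimes \Big( \sum_{k=1}^m (x^k_t-x^k_s)\, e_1^{\otimes k} + \sigma (t-s)\, e_1^{\otimes (m+1)} \Big).
  \end{equation}
  This satisfies Chen's relation, and $|\X^{(n)}_{s,t}| \le C_n|t-s|^{n\alpha}$ for all $n$, since $(m+1)\alpha<1$. As $\alpha>1/p$, its truncation $\bX$ at level $N$ is a $p$-rough path with signature~\eqref{eq: example}. If two such rough paths differ by at most $\delta$ in the uniform norm, then their $n$th levels differ by at most a constant times $\delta^{1-1/(\alpha p)}|t-s|^{n/p}$. So the map $(x,\sigma) \mapsto \bX$ is continuous into $\cC^p$. It is injective because $m+1 \le N$. Its image $K$ is thus compact, and we identify it with $H_\Lambda \times [0,1]$.

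  Fix $J$, take $\nu$ and $\eta$ from Proposition~\ref{prop: measures}, and define a signed measure on $K$ by
  \begin{equation*}
    \mu := \nu \otimes (\delta_1-\delta_0) - \eta \otimes \mathrm{Leb}_{[0,1]}.
  \end{equation*}
  Then $\|\mu\|_{\TV} \le 2C$. Since $\widehat\eta(0) = R(0) = 0$, we have $\int \sigma \dd\mu = 1$. If $\xi$ is constant on the intervals of $\cP_J$ and $r := \int_0^1 R(\xi_t) \dd t$, then~\eqref{eq: integration by parts} gives
  \begin{equation}\label{eq: annihilation}
    \int \exp\Big( \int_0^1 \xi_t \cdot \mathrm{d} x_t + \sigma r \Big) \dd\mu = \widehat\nu(\xi) \Big( e^r-1-r\int_0^1 e^{\sigma r} \dd\sigma \Big) = 0.
  \end{equation}
  Choose a vector $z_I \in \R^m$ for each $I \in \cP_J$, and let $\xi := (s_1(z_I),\dots,s_m(z_I))$ on $I$. By~\eqref{eq: Newton} and~\eqref{eq: example}, the integrand in~\eqref{eq: annihilation} equals
  \begin{equation*}
    \prod_{I=[u,v] \in \cP_J}\ \prod_{i=1}^m\ \sum_{n \ge 0} z_{I,i}^n\, \langle e_1^{\otimes n},\X_{u,v}\rangle .
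  \end{equation*}
  The coordinates of $\X$ that involve a letter other than $1$ vanish on $K$. The Taylor coefficients of the last expression at $z=0$ therefore span $\cD_m(\cP_J)$ on $K$. Differentiating~\eqref{eq: annihilation} in $z$, we see that $\mu$ annihilates this space. Hence every $F \in \cD_m(\cP_J)$ satisfies
  \begin{equation*}
    1 = \int (\sigma-F) \dd\mu \le 2C \sup_K|\sigma-F|.
  \end{equation*}
  Neither $K$ nor $C$ depends on $J$. By Proposition~\ref{prop: localization}, $\sigma$ is not in the closure of $\cA_m$ in $C(K)$.

  Finally, $\sigma$ is the coefficient of $e_1^{\otimes(m+1)}$ in $\log_\otimes \X_{0,1}$. By the series of the logarithm, it differs from $\frac{(-1)^m}{m+1}(X^1_{0,1})^{m+1}$ by an element of $\cA_m$. The claim follows.
\end{proof}

\section{Extensions by a part of the bracket}\label{sec: brackets}

Let $p \in (2,3)$. By Theorem~\ref{thm: main}~(ii), linear functionals are not universal if the path is extended by time alone. We now ask whether it is enough to add some of the brackets, for instance the diagonal ones or their sum.

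The \emph{bracket} $[\bX]_{s,t} := X_{s,t} \otimes X_{s,t} - \X^{(2)}_{s,t} - (\X^{(2)}_{s,t})^\top$ is the increment of a path of finite $p/2$-variation in the space $\mathrm{Sym}_d$ of symmetric matrices. Given a linear map $L \colon \mathrm{Sym}_d \to \R^e$, let $\bX^L \in \cC^p([0,T];\R^{d+e})$ be the rough path above $(X,L[\bX])$ whose second level consists of $\X^{(2)}$ and of Young integrals in all other entries. By Young's estimate, the map $\bX \mapsto \bX^L$ is continuous, and on compact sets these other entries are bounded by $C\omega_{\bX}(s,t)^{3/p}$. Let $\cA^L$ be the space of linear functionals of the time-extended signature of $\bX^L$, regarded as functions of $\bX$.

\begin{theorem}\label{thm: brackets}
  Let $p \in (2,3)$. The space $\cA^L$ is dense in $C(K)$ for every compact $K \subset \cC^p([0,T];\R^d)$ if and only if $L$ is injective. If $L$ is not injective, density fails on a compact set of rough paths whose brackets are of the form $[\bX]_{s,t} = (t-s)\Sigma$ with $\Sigma$ positive definite.
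\end{theorem}

The ``if'' part is \cite[Theorem~2.8]{CKP26}. For the converse we use Gaussian measures with a smooth cut-off in a Besov-type norm, a localization device that is familiar from Malliavin calculus. We need three facts about a polynomial $P$ of degree at most $n$ in a standard Gaussian vector $g$ of any dimension. For $q \ge 2$ and $|\lambda_i| \le 1$,
\begin{equation}\label{eq: Gaussian}
  \|P\|_{L^q} \le C_{n,q}\|P\|_{L^2}, \qquad \E|\nabla P|^2 \le n\|P\|_{L^2}^2, \qquad \Big\|\sum_i \lambda_i(\partial_i^2-g_i\partial_i)P\Big\|_{L^2} \le n\|P\|_{L^2}.
\end{equation}
The first is hypercontractivity \cite[Theorem~5.10]{Jan97}. The other two follow by expanding $P$ in Hermite polynomials.

\begin{proof}[Proof of Theorem~\ref{thm: brackets}]
  We take $T=1$ and write $X_I := X_{u,v}$ for $I=[u,v]$, and similarly for other increments. On a compact set, $\bX \mapsto \bX^L$ is a homeomorphism onto its image. By Proposition~\ref{prop: localization}, $\cA^L$ therefore has the same closure as the space $\cD_1$ formed with $\bX^L$. If $L$ is injective, then $X_I \otimes X_I$ is linear in $(\X_I^{(2)},L[\bX]_I)$, so this space contains $\cW$ and is dense.

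  Suppose from now on that $\Gamma \in \ker L$ has operator norm $\frac12$, and put $\Sigma_\sigma := \mathrm{Id}+\sigma\Gamma$ for $\sigma \in [0,1]$. Fix $\alpha \in (1/p,1/2)$. Let $K$ be the set of rough paths such that, for some $\sigma \in [0,1]$ and all $s \le t$,
  \begin{equation*}
    |X_{s,t}| \le \Lambda|t-s|^\alpha, \qquad |\X^{(2)}_{s,t}| \le \Lambda|t-s|^{2\alpha}, \qquad [\bX]_{s,t} = (t-s)\Sigma_\sigma .
  \end{equation*}
  The constant $\Lambda$ is chosen in Step~2. By the Arzel{\`a}--Ascoli theorem and interpolation, $K$ is compact in $\cC^p$. We show that the continuous function $\sigma$ on $K$ is not in the closure of $\cA^L$.

  \emph{Step 1: A differential equation.} Let $\cE_J$ be the span of the products $\prod_{I \in \cP_J} P_I$, where $P_I$ is an affine function of $(X_I,\X^{(2)}_I,L[\bX]_I)$. By Chen's relation, $\cE_J \subset \cE_{J+1}$. At any truncation level, the signature of $\bX^L$ over $[u,v]$ differs from $\one + (X_{u,v},L[\bX]_{u,v}) + \X^{(2)}_{u,v}$ by at most $C\omega_{\bX}(u,v)^{3/p}$. Proposition~\ref{prop: localization}, Lemma~\ref{lem: products} and~\eqref{eq: small sums} thus show that $\cA^L$ lies in the closure of $\bigcup_J \cE_J$. It suffices to bound the distance of $\sigma$ from $\cE_J$ from below, uniformly in $J$.

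  Let $h := 2^{-J}$. For $x = (x_1,\dots,x_{2^J}) \in (\R^d)^{2^J}$, let $X$ be the piecewise linear path with these increments along $\cP_J$, and let $\bbG_{s,t} := \int_s^t X_{s,r} \otimes \mathrm{d} X_r$. The rough path
  \begin{equation*}
    \bX^{x,\sigma}_{s,t} := \big(1,\ X_{s,t},\ \bbG_{s,t} - \tfrac12(t-s)\Sigma_\sigma\big)
  \end{equation*}
  has bracket $(t-s)\Sigma_\sigma$. On the $k$th interval $I$ of $\cP_J$, the triple $(X_I,\X_I^{(2)},L[\bX]_I)$ equals $(x_k,\frac12(x_k \otimes x_k - h\Sigma_\sigma),hL\,\mathrm{Id})$. Each of its entries is annihilated by $\partial_\sigma + \frac h2 \nabla_{x_k} \cdot \Gamma\nabla_{x_k}$. Hence every $u \in \cE_J$, evaluated at $\bX^{x,\sigma}$, is a polynomial in $(x,\sigma)$ which satisfies
  \begin{equation}\label{eq: heat}
    \partial_\sigma u + \tfrac12 \Delta_\Gamma u = 0, \qquad \text{where } \Delta_\Gamma := h\sum_k \nabla_{x_k} \cdot \Gamma\nabla_{x_k}.
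  \end{equation}

  \emph{Step 2: A cut-off.} Let $\E_\sigma$ be the expectation under which the $x_k$ are independent with law $\mathcal N(0,h\Sigma_\sigma)$, and let $\pi_\sigma(x)$ be their joint density. Then $\partial_\sigma\pi_\sigma = \frac12\Delta_\Gamma\pi_\sigma$. Choose an integer $r$ with $r(1-2\alpha)>1$, and set
  \begin{equation*}
    \Psi(x) := \sum_{j=0}^J \sum_{I \in \cP_j} \Big[ \big(|I|^{-\alpha}|X_I|\big)^{2r} + \big(|I|^{-2\alpha}|\bbG_I|\big)^{2r} \Big],
  \end{equation*}
  a polynomial of degree at most $4r$. From now on, constants do not depend on $J$ or $\sigma$. We have $\bbG_I = \sum_{k<l} x_k \otimes x_l + \frac12\sum_k x_k \otimes x_k$, with sums over the intervals of $\cP_J$ inside $I$. So $\E_\sigma|X_I|^2 \le C|I|$ and $\E_\sigma|\bbG_I|^2 \le C|I|^2$, and the first bound in~\eqref{eq: Gaussian} gives
  \begin{equation*}
    (\E_\sigma\Psi^2)^{1/2} \le C\sum_{j \ge 0} 2^j2^{-jr(1-2\alpha)} =: C_0 .
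  \end{equation*}
  Let $\chi \colon \R \to [0,1]$ be smooth, equal to one on $[0,2C_0]$ and to zero on $[3C_0,\infty)$. Then $F := \chi(\Psi)$ is smooth with compact support, and $\E_\sigma F \ge \frac12$ by Markov's inequality.

  On the support of $F$ we have $|X_I| \le C|I|^\alpha$ and $|\bbG_I| \le C|I|^{2\alpha}$ for all dyadic $I$ with $|I| \ge h$. The same follows for shorter dyadic intervals, on which $X$ is linear. An interval with dyadic endpoints can be partitioned into dyadic intervals with at most two of each length, so Chen's relation and continuity extend these bounds to all intervals. We can thus choose $\Lambda$, independently of $J$, such that $\bX^{x,\sigma} \in K$ for all $x$ in the support of $F$ and all $\sigma \in [0,1]$.

  \emph{Step 3: Derivatives of the cut-off.} Let $M := \Gamma\Sigma_\sigma^{-1}$, a symmetric matrix of operator norm at most one, and $\cV := \sum_k (Mx_k) \cdot \nabla_{x_k}$. We claim that
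  \begin{equation}\label{eq: cut-off}
    \E_\sigma|\Delta_\Gamma F| + \E_\sigma|\cV F| \le C.
  \end{equation}
  Since $\cV X_I = MX_I$ and $\cV\bbG_I = M\bbG_I + \bbG_IM$, we have $|\cV\Psi| \le 4r\Psi$, which bounds the second term. Write $x_k = (h\Sigma_\sigma)^{1/2}g_k$, and let $(g_i)$ list the coordinates of all $g_k$ in an orthonormal eigenbasis of $\Gamma$. These are independent standard Gaussians, and $\Delta_\Gamma = \sum_i\lambda_i\partial_i^2$ and $\cV = \sum_i\lambda_ig_i\partial_i$, where the $\lambda_i$ are eigenvalues of $M$. Therefore
  \begin{equation*}
    |\Delta_\Gamma F| \le \|\chi'\|_\infty \big( |(\Delta_\Gamma-\cV)\Psi| + |\cV\Psi| \big) + \|\chi''\|_\infty|\nabla_g\Psi|^2,
  \end{equation*}
  with the suprema taken over $[0,\infty)$, and \eqref{eq: cut-off} follows from~\eqref{eq: Gaussian}.

  \emph{Step 4: Conclusion.} Let $u \in \cE_J$, $v := u-\sigma$ and $\delta := \sup_K|v|$. By~\eqref{eq: heat}, $\partial_\sigma v = -1-\frac12\Delta_\Gamma v$. Moreover, $\Delta_\Gamma(F\pi_\sigma) - F\Delta_\Gamma\pi_\sigma = (\Delta_\Gamma F - 2\cV F)\pi_\sigma$. Integration by parts now gives
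  \begin{equation*}
    \frac{\mathrm{d}}{\mathrm{d}\sigma}\E_\sigma[vF] = -\E_\sigma F - \E_\sigma\big[ v\,(\tfrac12\Delta_\Gamma F - \cV F) \big].
  \end{equation*}
  We have $|v| \le \delta$ on the support of $F$. Integrating over $\sigma \in [0,1]$ and using~\eqref{eq: cut-off}, we obtain $\frac12 \le (2+C)\delta$, as required.
\end{proof}

\section{Application to continuous semimartingales}\label{sec: semimartingales}

Let $X$ be a $d$-dimensional continuous semimartingale on a filtered probability space satisfying the usual conditions. Its \emph{It{\^o} signature} is the collection of its iterated It{\^o} integrals. For $p \in (2,3)$, the first two levels almost surely form a $p$-rough path $\bX$, whose signature is the It{\^o} signature; see e.g.~\cite[Section~4]{CKP26}. Applying this to $(t,X_t)$, we see that $\hbbX$ is almost surely the It{\^o} signature of $(t,X_t)$.

\begin{corollary}
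  Let $p \in (2,3)$, let $K \subset \cC^p([0,T];\R^d)$ be compact, and let $f \colon K \to \R$ be continuous. For every $\epsilon>0$ there are finitely many $a_j \in \R$ and $\ell_j \in T(\R^{1+d})$ such that, for every $d$-dimensional continuous semimartingale $X$,
  \begin{equation*}
    \Big| f(\bX) - \sum_j a_j\langle \ell_j,\hbbX_T\rangle^2 \Big| < \epsilon \qquad \text{almost surely on } \{\bX \in K\},
  \end{equation*}
  where $\hbbX$ is the It{\^o} signature of $(t,X_t)$.
\end{corollary}

\begin{proof}
  This is Theorem~\ref{thm: main}~(i) with $m=2$.
\end{proof}

\begin{remark}
  There are thus two ways to obtain uniform approximation with It{\^o} signatures without fixing a model. One can use linear functionals and add all quadratic covariations to the path, as in~\cite{CKP26}, or one can use quadratic functionals and add none. The negative statements in Theorems~\ref{thm: main} and~\ref{thm: brackets} concern the uniform norm on sets where the bracket varies. They do not exclude linear approximation within a fixed model, such as Brownian motion with known covariance.
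\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem: kernel}}\label{appendix}

In this appendix we construct the functions $\rho_c$. They are Taylor polynomials in $c$ of the formal solution of the system $\partial_{c_\beta}\rho_c = \cQ_\beta^*\rho_c$, started from a bump function.

\begin{proof}[Proof of Lemma~\ref{lem: kernel}]
  We rescale each coordinate of $\zeta$ so that $U_h$ becomes a cube $[-1,1]^n$. Functions are transformed as densities, so that integrals and $L^1$-norms are preserved. Put $\epsilon := h^{\theta-\alpha} \le 1$, and fix an integer $r$ with $r(\theta-\alpha) \ge 2$, so that $\epsilon^r \le h^2$.

  In the new coordinates, the term of $h^{\theta\|\beta\|}\cQ_\beta^*$ that belongs to $\gamma$, where $0 \le \gamma<\beta$, has a constant coefficient of size at most
  \begin{equation*}
    Ch^{\theta\|\beta\|-\alpha\|\beta-\gamma\|-\theta\|\gamma\|} = C\epsilon^{\|\beta-\gamma\|} \le C\epsilon .
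  \end{equation*}
  The operator $S := \sum_{\beta \in \cB} c_\beta\cQ_\beta^*$ has order at most $m+1$ and no term of order zero. For $c \in V_h$, its coefficients are bounded by $C\epsilon$. Let $\rho$ be the probability density which is proportional to $\prod_i \exp(-1/(1-\zeta_i^2))$ on the open cube and zero elsewhere, and define
  \begin{equation*}
    \rho_c := \sum_{l=0}^r \frac{S^l\rho}{l!}.
  \end{equation*}
  This function is smooth, supported in the cube and polynomial in $c$, and it has integral one.

  Let $c \in V_h$. The derivatives of $\rho_c$ of order at most $m+1$ are bounded in $L^1$ by a constant. Scaling back gives the second estimate of the lemma. Since the operators $\cQ_\beta^*$ commute,
  \begin{equation*}
    (\partial_{c_\beta}-\cQ_\beta^*)\rho_c = -\frac{1}{r!}\,\cQ_\beta^*S^r\rho .
  \end{equation*}
  The $L^1$-norm of the right-hand side is at most $C\epsilon^{r+1}h^{-\theta\|\beta\|}$, which gives the third estimate.

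  For the first estimate, note that on the open cube every derivative of $\rho$ of order at most $r(m+1)$ is bounded by $CW\rho$, where $W := \prod_i(1-\zeta_i^2)^{-2r(m+1)}$. Hence $|\rho_c-\rho| \le C\epsilon W\rho$. At a point where $\rho_c<0$ we must have $C\epsilon W>1$, so the negative part satisfies
  \begin{equation*}
    (\rho_c)^- \le (C\epsilon W)^r\rho .
  \end{equation*}
  The function $W^r\rho$ is bounded. We conclude that $\|\rho_c\|_{L^1} = 1+2\int(\rho_c)^- \dd\zeta \le 1+C\epsilon^r \le 1+Ch^2$.
\end{proof}

\end{document}
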